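# Lower bounds on the cost and abundance of "uninteresting" causal structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal structure is called uninteresting if its classical models are limited only by conditional independences. Henson, Lal and Pusey gave a sufficient condition for this, and suggested that such structures become vanishingly rare. We prove three sets of lower bounds.

First, take $n$ observed nodes, no two of which can be $d$-separated, and suppose that every unobserved node misses at least $t<n$ of them. If the structure is uninteresting, then these nodes are joined by at least $\lfloor (t+1)^2/4\rfloor$ direct causal links. The Henson–Lal–Pusey condition can be met with $t(t+1)/2$ links, so no sufficient condition can improve on this number by more than a factor of two.

Second, when the unobserved nodes have no parents, a quadratic bound survives in quantum theory. For $n$ large in terms of $t$, it survives in every generalised probabilistic theory. On almost every directed acyclic graph with $n$ nodes, classical or quantum sources must be shared by $\Theta(n)$ nodes before they can produce all distributions.

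Third, among structures with $n$ nodes in total, the fraction that are uninteresting does not vanish. It converges to a limit strictly between $0.19$ and $1$.

## 1 Introduction

A Bell inequality is a constraint that a causal structure places on classical correlations over and above its conditional independences. Henson, Lal and Pusey (HLP) [1] asked which structures have such constraints. To each directed acyclic graph (DAG) with observed and unobserved nodes they attach four sets of distributions,
$$\mathcal C\subseteq\mathcal Q\subseteq\mathcal G\subseteq\mathcal I .$$
These are the distributions allowed by classical theory, by quantum theory, by some generalised probabilistic theory (GPT), and by the observable conditional independences. The structure is *uninteresting* if $\mathcal C=\mathcal I$.

HLP gave a graphical sufficient condition for $\mathcal C=\mathcal I$, which works by trading common causes for direct influences. One cause shared by all the observed nodes can produce any distribution, and so can a complete set of direct influences. Their condition interpolates between these extremes. Could a cleverer construction achieve a much better rate of exchange?

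They also found that their condition covers 94.6% of the structures with seven nodes. They suggested that the uninteresting fraction nevertheless tends to zero, since a large graph is likely to contain a Bell scenario [1, Table 1].

**Our contribution.** We first bound the rate of exchange. Take $n$ observed nodes, no two of which can be $d$-separated, and let every unobserved node miss at least $t<n$ of them. The least number of direct links compatible with $\mathcal C=\mathcal I$ lies between $\lfloor(t+1)^2/4\rfloor$ and $t(t+1)/2$, and the HLP condition achieves the upper value (Theorem 3). Below the lower value, $\mathcal I$ contains distributions that are almost perfectly distinguishable from every classical one. These distributions come from random codes, so they are not explicit and their alphabets are large.

Next we consider non-classical sources, assuming that the unobserved nodes have no parents. For $t\le n-3$, the equality $\mathcal Q=\mathcal I$ requires at least $t^2/18$ links. For $n$ sufficiently large in terms of $t$, even $\mathcal G=\mathcal I$ requires $\lfloor(t+1)^2/4\rfloor$ links (Theorem 10). On almost every DAG, producing all distributions requires a source shared by at least $0.186n$ nodes classically, and by at least $0.023n$ nodes in quantum theory. The HLP condition can be met with $n/2+o(n)$ (Theorem 12).

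Finally, we show that the suggestion accompanying HLP's Table 1 is false. Every possible pattern of equalities among the four sets has a positive limiting frequency, and that of $\mathcal C=\mathcal I$ exceeds $0.19$ (Theorem 16).

**Related work.** The classification was continued by Pienaar [2], Evans [3], and Khanna, Ansanelli, Pusey and Wolfe [4].

The closest earlier lower bound is that perfect correlation needs a common ancestor. This is due to Steudel and Ay [5] classically, and to HLP and to Coiteux-Roy, Wolfe and Renou [6] for GPTs. It underlies the setwise test of [4]. In our setting it forces only $t$ links when $t\le n/2$. On a dense random DAG it forces only sources of logarithmic size. Tests based on $d$-separation or $e$-separation [7] give nothing once every pair of nodes shares a cause.

Ansanelli, Wolfe and Spekkens [8] found evidence that inequality constraints are ubiquitous among observational equivalence classes. Our count is HLP's count of graphs, so there is no conflict.

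We borrow several ideas. Codes were used as hard distributions for sampling by Lovett and Viola [9]. Lemma 6 adapts random coding for multiple-access channels [10]. Section 4 uses inflation [11, 12] and the convergence argument of Navascués and Wolfe [13]. It also uses the facts that a third prover enforces commutation [14] and that highly shareable correlations are classical [15]. Our "posts" adapt a notion from random partial orders [16]. Schmid and Sly [17] obtained limiting frequencies for Markov equivalence of DAGs without unobserved nodes.

**Plan of paper.** Section 2 recalls the framework. Section 3 proves the classical bound, and Section 4 extends it to other theories. Section 5 treats typical large graphs. Two technical lemmas are proved in the appendices.

## 2 Generalised Bayesian networks

### 2.1 Four sets of correlations

A *generalised DAG* (GDAG) is a DAG in which each node is either observed or unobserved. An unobserved node sends one system to each child. An observed node measures the systems it receives and passes on the outcome. The operation at any node may depend on the values of its observed parents.

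Variables take finitely many values, and an equality such as $\mathcal C=\mathcal I$ is meant for all choices of these finite ranges. As in [1, Appendix D.2], theories are taken to include classical systems. We use two facts from [1].

* **(F1)** Marginalising a model onto a set of nodes that contains its own ancestors gives a model, in the same theory, on the induced GDAG.
* **(F2)** There is only one way to discard a system. Hence the statistics of some measurements do not depend on which measurements are made on other systems. Disconnected experiments are independent.

We use the following form of $d$-separation. Keep $X\cup Y\cup Z$ and its ancestors, join any two nodes with a common child, and forget the directions. Then $Z$ *$d$-separates* $X$ from $Y$ if it meets every path between them. The set $\mathcal I$ consists of the distributions in which $X$ and $Y$ are independent given $Z$ whenever this holds for disjoint observed sets.

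We write $X\rightsquigarrow Y$, and say that $X$ *reaches* $Y$, if there is a directed path from $X$ to $Y$ whose intermediate nodes are all unobserved. Distance means total variation distance, $1-\sum_x\min(P(x),R(x))$.

### 2.2 The HLP condition

HLP show that the following moves never enlarge $\mathcal C$ [1, Section 5.1]:

* **(T1)** deleting an edge;
* **(T2)** deleting an isolated unobserved node;
* **(T3)** adding $X\to Y$ when $X\rightsquigarrow Y$;
* **(T4)** adding $X\to Y$ when $X$ has an unobserved parent and every parent of $X$ is a parent of $Y$.

The *HLP condition* holds if these moves lead to a graph with no unobserved nodes and no new observable independences. It implies $\mathcal C=\mathcal I$.

**Lemma 1.** *Let $D$ be a DAG on observed nodes $1,\dots,n$, with all edges pointing forwards. For each $v$, add a parentless unobserved node $U_v$ whose children are $v$ and the later nodes that are not children of $v$. The resulting GDAG satisfies the HLP condition, and every distribution on it is classical.*

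*Proof.* Treat $v=1,\dots,n$ in turn. Suppose that each $u<v$ is already a parent of all later nodes, and that $U_u$ has been deleted. The parents of $v$ are then $1,\dots,v-1$ and $U_v$. These are also parents of every later non-child of $v$, so (T4) supplies the missing edges out of $v$. Delete $U_v$ by (T1) and (T2). The process ends with a complete DAG. ∎

## 3 The price of a missing common cause

**Definition 2.** A set $S$ of observed nodes is *inseparable* if no two of its members are $d$-separated by any set of observed nodes. A *link* of $S$ is a pair $v,w\in S$ with $v\rightsquigarrow w$.

For example, $S$ is inseparable if every two of its members share an unobserved parent.

**Theorem 3.** *Let $n>k\ge1$ and $t=n-k$.*

1. *Suppose that a GDAG has an inseparable set $S$ of $n$ nodes, and that no unobserved node reaches more than $k$ of them. If $S$ has fewer than $\lfloor(t+1)^2/4\rfloor$ links, then for every $\varepsilon>0$ some $P\in\mathcal I$ is at distance at least $1-\varepsilon$ from $\mathcal C$.*
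2. *Some GDAG with parentless unobserved nodes has such a set with exactly $t(t+1)/2$ links and satisfies the HLP condition.*

### 3.1 Functional models

**Definition 4.** A *network* $(D,\mathcal F)$ consists of a DAG $D$ on a set $S$ and a non-empty family $\mathcal F$ of subsets of $S$. A *functional model* for it consists of independent finite variables $(\lambda_F)_{F\in\mathcal F}$ and equations
$$x_w=f_w\big(x_{\mathrm{pa}(w)},(\lambda_F)_{F\ni w}\big),$$
where $\mathrm{pa}(w)$ denotes the parents in $D$. The network is *hard* if, for every $\varepsilon>0$, some distribution is at distance at least $1-\varepsilon$ from the law of every functional model.

Take any distribution on an inseparable set and make all the other observed nodes constant. We call this *padding*. The result lies in $\mathcal I$, because in any $d$-separation one of the two separated sets misses the inseparable set and is therefore constant.

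The next lemma is a form of latent projection [18].

**Lemma 5.** *Let $S$ be inseparable, and let $D$ be the DAG of its links. Suppose that each singleton in $S$, and each set $\{w\in S:U\rightsquigarrow w\}$ with $U$ unobserved, is contained in a member of $\mathcal F$. If $(D,\mathcal F)$ is hard, then for every $\varepsilon>0$ some member of $\mathcal I$ is at distance at least $1-\varepsilon$ from $\mathcal C$.*

*Proof.* In a classical model, each node is a function of its parents and an independent finite noise variable. Substitute out the unobserved nodes. Each $w\in S$ is then a function of its own noise, the observed nodes that reach it, and the noises of the unobserved nodes that reach it.

Replace the observed values outside $S$ by the padding constants, and group the noises according to $\mathcal F$. This gives a functional model that outputs $x$ whenever the original model outputs $x$ together with those constants. So the distance from a padded $P$ to the original law is at least the distance from $P$ to the new law. ∎

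### 3.2 An example

We first sketch the argument in a small case. Take six observed nodes, three disjoint edges, and a common cause for every three nodes. Let $P$ be uniform on $q$ random words of length six, over an alphabet somewhat larger than $\sqrt q$.

The output contains only $\log q$ bits, so a model can essentially be cut down to use only that much randomness. Each random bit is seen by at most three nodes, and each edge carries about $\frac12\log q$ bits. The six nodes therefore receive about $4.5\log q$ bits between them, and at least two receive appreciably less than $\log q$.

The response tables of those two nodes are much shorter than the list of words. There are too few short tables to fit a random list.

The cutting down is made precise as follows.

**Lemma 6** (Proof in Appendix A)**.** *For every $m\geq1$ and $0<\varepsilon\le1$ there is a constant $c\ge1$ with the following property. Let $\lambda_1,\dots,\lambda_m$ be independent finite variables, and let $R$ be the law of $f(\lambda_1,\dots,\lambda_m)$. Let $\Gamma$ be a set of $N\ge2$ outcomes with*
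$$\sum_{x\in\Gamma}\min(R(x),1/N)\ge\varepsilon .$$
*Then there are lists $\Omega_j$ of values of $\lambda_j$, whose lengths have product at most $cN$, such that $f(\Omega_1\times\dots\times\Omega_m)$ contains at least $N/(c\log^mN)$ members of $\Gamma$.*

### 3.3 The general case

Give each node a weight $a_w>0$, and write $a(B)=\sum_{w\in B}a_w$. For a probability distribution $\mu$ on $\mathcal F$, write $\mu(w)=\sum_{F\ni w}\mu_F$. Call $w$ *starved* if
$$a(\mathrm{pa}(w))+\mu(w)<1 .$$

**Proposition 7.** *Suppose that there are weights such that, for every $\mu$, the starved nodes have total weight greater than $1$. Then the network is hard.*

*Proof.* Let $n=|S|$ and $m=|\mathcal F|$. Fix $0<\varepsilon\le1$, and take $c$ from Lemma 6.

*A uniform margin.* Put
$$B_\eta(\mu)=\{w:a(\mathrm{pa}(w))+\mu(w)<1-\eta\}.$$
The sets $\{\mu:a(B_\eta(\mu))>1+\eta\}$ are open, grow as $\eta$ decreases, and cover the simplex. By compactness, a single $\eta\in(0,1)$ satisfies $a(B_\eta(\mu))>1+\eta$ for all $\mu$.

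*A random code.* Let $q$ be large. Give $w$ an alphabet $\mathcal X_w$ of size $\lceil q^{a_w}\rceil$, and let $\mathcal X$ be the product of these alphabets. Since $a(S)>1$, we have $|\mathcal X|>q$. Form $\Gamma\subseteq\mathcal X$ by including each word independently with probability $q/|\mathcal X|$.

A *scheme* consists of:

* positive integers $(s_F)_{F\in\mathcal F}$ with product $s\le2cq$;
* a set $B\subseteq S$ with $a(B)>1+\eta$;
* for each $w\in B$, a table $g_w:\mathcal X_{\mathrm{pa}(w)}\times\prod_{F\ni w}[s_F]\to\mathcal X_w$ with at most $2^{n+1}c\,q^{1-\eta}$ entries.

The scheme *allows* a word $x$ if some $\omega\in\prod_F[s_F]$ satisfies $x_w=g_w(x_{\mathrm{pa}(w)},(\omega_F)_{F\ni w})$ for all $w\in B$.

By acyclicity, $\omega$ and the symbols outside $B$ determine such a word. A scheme therefore allows at most $s|\mathcal X|q^{-a(B)}\le2c|\mathcal X|q^{-\eta}$ words. The number of these in $\Gamma$ is binomial with mean at most $2cq^{1-\eta}$. By the Chernoff bound, for large $q$ it reaches $y=q^{1-\eta/2}$ with probability at most
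$$(6cq^{1-\eta}/y)^y\le\exp(-y).$$

There are only $\exp(O(q^{1-\eta}\log q))$ schemes. So for large $q$ we can fix a code $\Gamma$, of size $N\in[q/2,2q]$, such that every scheme allows fewer than $y$ of its words.

*The code has no approximate model.* Suppose that a functional model is at distance less than $1-\varepsilon$ from the uniform distribution on $\Gamma$. Lemma 6 gives lists, of lengths $s_F$ with product $s\le2cq$, on which the model outputs at least $N/(c\log^mN)>y$ codewords. In particular $s>1$.

Set $\mu_F=\log s_F/\log s$ and $B=B_\eta(\mu)$. For $w\in B$, the restriction of $f_w$ to the lists has at most
$$2^nq^{a(\mathrm{pa}(w))}s^{\mu(w)}\le2^{n+1}c\,q^{1-\eta}$$
entries. These restrictions form a scheme that allows all those codewords, a contradiction. ∎

For instance, consider the instrumental GDAG, with $Y\to B\to A$ and a cause shared by $A$ and $B$. Take $a_Y=a_A=2$ and $a_B=\frac12$. Either $Y$ is starved, or $\mu$ is concentrated on $\{Y\}$ and $A$ is starved. This recovers the known fact that $\mathcal C\ne\mathcal I$ there.

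**Corollary 8.** *Let $D$ have $n$ nodes and $e$ edges, and let every member of $\mathcal F$ have at most $n-t$ elements, where $1\le t\le n$. If $e<\lfloor(t+1)^2/4\rfloor$, then $(D,\mathcal F)$ is hard.*

*Proof.* Let $r=\lfloor(t+1)/2\rfloor$, so that $r(t+1-r)=\lfloor(t+1)^2/4\rfloor$. Choose $\delta>0$ with $(1+\delta)e<r(t+1-r)$, and give every node weight $(1+\delta)/r$.

Suppose that, for some $\mu$, the starved nodes weigh at most $1$. There are then at most $r-1$ of them. Summing $1\le a(\mathrm{pa}(w))+\mu(w)$ over the other nodes gives
$$n-r+1\le\frac{(1+\delta)e}{r}+\sum_F\mu_F|F|\le\frac{(1+\delta)e}{r}+n-t .$$
This contradicts the choice of $\delta$, so Proposition 7 applies. ∎

*Proof of Theorem 3.* For part 1, apply Corollary 8 and Lemma 5 to the family of all $k$-element subsets of $S$.

For part 2, apply Lemma 1 to the DAG that is complete on $1,\dots,t+1$ and has no other edges. Each $U_v$ has at most $k$ children. The observed nodes are inseparable because all distributions are allowed. ∎

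## 4 Beyond classical sources

In this section the unobserved nodes have no parents, and we call them *sources*. Links are now simply edges between observed nodes.

The proof of Proposition 7 reuses each value of a source many times, which is not possible for a general system. We get around this by asking some additional nodes to announce the whole codeword.

### 4.1 Witnesses

**Lemma 9.** *Let $K$ and $Z$ be disjoint, with $K\cup Z$ inseparable and $|Z|\ge3$. Suppose that no edge joins a node of $Z$ to another node of $K\cup Z$. Call a source* full *if it is a parent of every node of $Z$.*

*Let $D$ be the DAG induced on $K$, and let $(D,\mathcal F)$ be a hard network in which the children in $K$ of each full source lie within some member of $\mathcal F$. Then $\mathcal Q\ne\mathcal I$. Moreover, $\mathcal G\ne\mathcal I$ whenever $|Z|$ exceeds a bound depending only on $(D,\mathcal F)$.*

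*Proof.* Fix a distribution $P$ on $K$, with outcome set $\mathcal X$, at distance at least $\frac12$ from every functional model. Let $m=|\mathcal F|$, and fix an integer $s>m|\mathcal X|$.

Extend $P$ by letting every *witness* $z\in Z$ output a copy of the whole word $x$, and then pad it. The result lies in $\mathcal I$. Suppose that it has a quantum model, or that $|Z|\ge s^m$ and it has a model in some GPT.

Fix the padded nodes at their constants and discard the systems they would receive. This cannot lower the probability of any outcome on $K\cup Z$, so by normalisation it changes none.

Now fix the parent values supplied to all nodes of $K$ according to some word $x$. The probability that $z$ and $K$ both output $x$ is $P(x)$. By (F1) and (F2), this is also the probability that $z$ outputs $x$. Hence:

$(*)$ If $w\in K$ is given the input $x_{\mathrm{pa}(w)}$ and $z$ outputs $x$, then $w$ outputs $x_w$ almost surely.

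*Copies of the sources.* Prepare $s$ independent copies of every source. An *address* chooses one copy of each. To run a node at an address is to apply its measurement to its shares of those copies. Distinct nodes use distinct shares, so they can be run together at arbitrary addresses, with unused systems discarded. Nodes run at the same address have their original statistics.

Run two distinct witnesses at $\omega$ and $\omega'$, with results $x$ and $x'$. We claim the following.

* **(a)** If $\omega$ and $\omega'$ agree on all sources of $w\in K$, then almost surely $x_{\mathrm{pa}(w)}=x'_{\mathrm{pa}(w)}$ implies $x_w=x'_w$.
* **(b)** If they agree on all full sources, then $x=x'$ almost surely.
* **(c)** If they differ on every full source, then $x$ and $x'$ are independent.

For (a), fix any input for $w$ and also run $w$ at $\omega$. This is the same as running it at $\omega'$, so $(*)$ applies to both witnesses.

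For (b), suppose first that the addresses differ at just one source, which misses a witness $z^*$. Running $z^*$ at $\omega$ is the same as running it at $\omega'$, so its result agrees with both $x$ and $x'$. This includes the case where $z^*$ is one of our two witnesses. Next, the relation "any two distinct witnesses agree when run at $\omega$ and $\omega'$" is transitive, since a third witness can be run at the intermediate address. Changing one source at a time gives (b).

For (c), run a third witness at an address that matches $\omega'$ on the full sources and differs from $\omega$ on every source. Its result equals $x'$ by (b), and is independent of $x$ by (F2).

*A joint distribution.* Assign each full source to a member of $\mathcal F$ containing its children in $K$. Identify $\omega\in[s]^{\mathcal F}$ with the address that uses copy $\omega_F$ of the sources assigned to $F$, and copy $1$ of all other sources. We want a random array $(X^\omega)$ in which each pair of entries has the statistics of two distinct witnesses run at those addresses.

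If $|Z|\ge s^m$, we simply run a different witness at each address.

In the quantum case three witnesses suffice. We may assume from the outset that the sources are pure and the witnesses measure projectively, treating any ancilla as a private source. Let $\Psi$ be the state of all the copies. For a given address and outcome, let $A_1,A_2,A_3$ be the projectors of three witnesses. Perfect agreement gives $A_1\Psi=A_2\Psi=A_3\Psi$. For any second such triple $B_1,B_2,B_3$,
$$A_1B_1\Psi=B_2A_1\Psi=B_2A_3\Psi=A_3B_1\Psi=B_1A_1\Psi .$$

Any product of the first witness's projectors acts on $\Psi$ as the reversed product of the second witness's projectors. The latter commutes with $[A_1,B_1]$. So the first witness's projectors commute on the whole subspace that they generate from $\Psi$, and they define a joint distribution for the array. Its pair marginals are $\|A_1B_1\Psi\|^2=\|A_1B_2\Psi\|^2$, as required.

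*A functional model.* By (a), almost surely $X^\omega_w$ is a function of $X^\omega_{\mathrm{pa}(w)}$ and $(\omega_F)_{F\ni w}$. The empirical distribution $\tilde P$ of the array is therefore the law of a functional model, with each $\lambda_F$ uniform on $[s]$.

Each entry has law $P$. By (c), all but a fraction $m/s$ of the ordered pairs of entries are independent. Hence
$$\mathbb E\sum_x\big(\tilde P(x)-P(x)\big)^2\le m/s .$$
Some realisation of $\tilde P$ is thus within distance $\frac12\sqrt{m|\mathcal X|/s}<\frac12$ of $P$, a contradiction. ∎

### 4.2 Quantum and theory-independent bounds

**Theorem 10.** *There is a function $n_0$ for which the following holds. Consider a GDAG whose unobserved nodes have no parents. Let $S$ be an inseparable set of $n$ nodes with $e$ links. Suppose that no source has more than $k$ children in $S$, where $3\le k<n$, and put $t=n-k$.*

1. *If $e<t^2/18$, then $\mathcal Q\ne\mathcal I$.*
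2. *If $e<\lfloor(t+1)^2/4\rfloor$ and $n\ge(t+1)^2+3$, then $\mathcal Q\ne\mathcal I$.*
3. *If $e<\lfloor(t+1)^2/4\rfloor$ and $n\ge n_0(t)$, then $\mathcal G\ne\mathcal I$.*

*Proof.* For parts 2 and 3, choose $K\subseteq S$ of size $(t+1)^2$ containing both ends of every link, and let $Z=S\setminus K$. A full source has at most $k-|Z|=|K|-t$ children in $K$. Let $\mathcal F$ consist of all subsets of $K$ of that size. The network is hard by Corollary 8, so Lemma 9 applies. Only finitely many networks arise for each $t$, which gives $n_0(t)$.

For part 1, start from $S$. Three times, choose a node of least degree among those remaining, put it in $Z$, and remove it and its remaining neighbours.

As long as at most $t/3$ neighbours have been removed, at least $n-2-t/3>2t/3$ nodes remain before a choice. The chosen degree is then at most $3e/t<t/6$. By induction this holds for all three choices, so the total number $d$ of neighbours removed is less than $t/2$.

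The remaining set $K$ has $n-3-d$ nodes, and a full source has at most $k-3=|K|-(t-d)$ children in it. Since
$$e<(t-d)^2/4\le\lfloor(t-d+1)^2/4\rfloor,$$
Corollary 8 and Lemma 9 apply again. ∎

By part 2 of Theorem 3, the quadratic order is optimal in all three statements.

## 5 Results for large graphs

### 5.1 Ordering a random graph

Choose a labelled GDAG on $n$ nodes uniformly. Equivalently, choose a uniform DAG and decide the type of each node by a fair coin. Repeatedly delete a uniformly chosen parentless node, and number the nodes in order of deletion. Let $\mathbb P_n$ be the law of the resulting ordered GDAG.

Let $\mathbb P_n^0$ be the law in which the types and all edges $u\to v$ with $u<v$ are independent fair coins. Write $\ell(v)$ for the last parent of $v$, with $\ell(v)=0$ if there is none.

**Lemma 11** (Proof in Appendix B)**.**

1. *An event preserved by adding edges is at least as likely under $\mathbb P_n$ as under $\mathbb P_n^0$. This remains true after conditioning both laws on the GDAG induced on the first $L$ nodes.*
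2. *Under $\mathbb P_n$, given $\ell$, the edges $u\to v$ with $u<\ell(v)$ are independent fair coins.*
3. *For each ordered GDAG $H$ on $L$ nodes, the $\mathbb P_n$-probability that the first $L$ nodes induce $H$ converges to a positive limit.*
4. *The fraction of DAGs or GDAGs with an isomorphism-invariant property changes by $o(1)$ if they are counted up to isomorphism.*

By part 4, the two theorems below hold for both ways of counting. HLP's table counts up to isomorphism.

### 5.2 Typical DAGs need sources of linear size

For a DAG $D$, let $k_{\mathcal C}(D)$ be the least $k$ such that adding parentless sources, each with at most $k$ children, can make every distribution classical. Define $k_{\mathcal Q}(D)$ likewise for quantum theory.

**Theorem 12.** *A fraction $1-o(1)$ of the DAGs on $n$ nodes satisfy*
$$0.186\,n\le k_{\mathcal C}(D)\le n/2+o(n),\qquad 0.023\,n\le k_{\mathcal Q}(D)\le k_{\mathcal C}(D).$$
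*The bound $n/2+o(n)$ is achieved by a GDAG satisfying the HLP condition.*

*Proof.* Under $\mathbb P_n^0$, Hoeffding's inequality shows that with probability $1-o(1)$ every node has at most $n/2+n^{2/3}$ later non-children. Lemma 11(1) transfers this to $\mathbb P_n$, and Lemma 1 gives the upper bound.

For the lower bounds, note that if all distributions are allowed then the observed nodes are inseparable.

*Classical sources.* By Lemma 11(2), given $\ell$ the edges are independent. Apart from at most one edge into each node, each has probability at most $\frac12$. Put $\tau=5/3$ and
$$a_w=\frac{2\tau}{n}\exp(-\tau w/n).$$
By Hoeffding's inequality, with probability $1-o(1)$ we have, uniformly in $w$,
$$a(\mathrm{pa}(w))\le\tfrac12\sum_{u<w}a_u+o(1)\le1-\exp(-\tau w/n)+o(1).$$
A node that is not starved therefore has $\mu(w)\ge na_w/(2\tau)-o(1)$.

The total weight is $2-2\exp(-\tau)-o(1)$. If the members of $\mathcal F$ have size at most $k$ and the starved nodes weigh at most $1$, then
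$$k\ge\sum_w\mu(w)\ge\frac{1-2\exp(-\tau)}{2\tau}\,n-o(n).$$
The constant exceeds $0.1866$. So the network with all subsets of size at most $0.186n$ is hard by Proposition 7, and Lemma 5 applies.

*Quantum sources.* Let $h=\lfloor\sqrt n\rfloor$. By Lemma 11(1), with probability at least $1-n2^{-h}$ every $v>2h$ has $\ell(v)>h$. Condition on such an $\ell$.

The edges $\ell(v)\to v$ form a forest, so some set containing at least half of the first $h$ nodes spans none of them. Choose $\lfloor h/6\rfloor$ disjoint triples in this set. Each is independently edge-free with probability at least $\frac18$. With probability $1-o(1)$ we therefore find an edge-free triple $Z$.

Let $K$ consist of the nodes $v>2h$ with no parent in $Z$. With probability $1-o(1)$ we have $|K|=n/8+o(n)$. The remaining coins inside $K$ have not been examined, so the classical calculation applies to $K$, with its nodes renumbered in order. The network on $K$ with all subsets of size at most $0.186|K|$ is hard. Since $0.186/8>0.023$, Lemma 9 completes the proof. ∎

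### 5.3 The fraction of uninteresting GDAGs

We return to arbitrary GDAGs, in which unobserved nodes may have parents.

**Definition 13.** An unobserved node $U$ is a *post* if every observed node $X$ satisfies $X\rightsquigarrow U$ or $U\rightsquigarrow X$. Its *core* is the GDAG induced on its proper ancestors. The *pattern* of a GDAG records which of the inclusions $\mathcal C\subseteq\mathcal Q\subseteq\mathcal G\subseteq\mathcal I$ are strict.

**Lemma 14.** *Let $G$ have a post with core $H$, and let $\mathcal T$ be any of the four sets. Then $P\in\mathcal T(G)$ if and only if its marginal on $H$ lies in $\mathcal T(H)$. In particular, $G$ and $H$ have the same pattern.*

*Proof.* By acyclicity, the observed nodes of $H$ are exactly those that reach the post $U$.

For $\mathcal C$, $\mathcal Q$ and $\mathcal G$, necessity is (F1). For sufficiency, run a model on $H$. Alongside it, send each observed value to $U$ in a classical system, along a path of unobserved nodes. Let $U$ sample all the remaining values from their conditional distribution and deliver them in the same way.

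For $\mathcal I$, we show that $G$ and $H$ have the same observable $d$-separations. They agree on triples $X,Y,Z$ inside $H$, because $H$ contains its own ancestors. If $X\cup Y\cup Z$ includes a node outside $H$, then $U$ is among its ancestors. Any $x\in X$ and $y\in Y$ are then both joined to $U$ through unobserved ancestors of $X\cup Y\cup Z$, so they are not separated. ∎

Thus a Bell scenario lying outside a core has no observable effect. We next show that a small core usually exists. Let
$$\beta=\prod_{j\ge1}(1-2^{-j})=0.2887\ldots$$

**Lemma 15.** *Under $\mathbb P_n^0$, a given unobserved node reaches all later observed nodes with probability at least $\beta$, independently of the GDAG induced on it and the earlier nodes. There are also numbers $\varepsilon_L\to0$ such that, for all $n\ge L$,*
$$\mathbb P_n(\text{no post among the first }L\text{ nodes})\le\varepsilon_L .$$

*Proof.* Extend $\mathbb P^0_n$ to a model on all the integers, and scan the nodes after an unobserved node $U$. Let $j$ count $U$ together with the unobserved nodes that it has reached so far.

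The next node is observed and unreached with probability $2^{-j}/2$. It increases $j$ with probability $(1-2^{-j})/2$. So $j$ increases before a failure with probability $1-2^{-j}$, and there is never a failure with probability $\beta$. This uses only the types of later nodes and the edges into them.

The same argument applies backwards, using different coins. So each integer is a post with probability $\beta^2/2$. The model is ergodic under shifts, so almost surely some positive integer is a post. Let $\varepsilon_L$ be the probability that none of $1,\dots,L$ is one.

A post remains a post on restricting to an interval that contains it. Having a post among the first $L$ nodes is preserved by adding edges, so Lemma 11(1) finishes the proof. ∎

**Theorem 16.** *For each pattern, the fraction of GDAGs on $n$ nodes with that pattern converges. The limit is positive whenever some GDAG has the pattern. For $\mathcal C=\mathcal I$, the limit $\theta$ satisfies*
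$$0.19<\tfrac23\beta\le\theta<1 .$$
*Moreover, the HLP condition itself holds for a fraction at least $\frac23\beta-o(1)$.*

*Proof.* *Convergence.* Suppose that one of the first $L$ nodes is a post. It is then also a post, with the same core, in the GDAG induced on those nodes. By Lemmas 14 and 15, that GDAG has the pattern of the whole graph except with probability at most $\varepsilon_L$. Its law converges by Lemma 11(3). The upper and lower limiting frequencies of any pattern therefore differ by at most $2\varepsilon_L$, for every $L$.

*Positivity.* Let $H$ have the given pattern, and append an unobserved child $U$ of all its nodes. By Lemma 11(3), a random GDAG begins with this graph with probability bounded away from zero. Given that it does, $U$ is a post with probability at least $\beta$, by Lemmas 11(1) and 15. Its core is $H$, so Lemma 14 applies. Taking $H$ to be the Bell scenario shows that $\theta<1$.

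*The explicit bound.* Consider the event that either there is no unobserved node, or the first one, $U$, is a child of all earlier nodes and reaches all later observed nodes. This event is preserved by adding edges, so its probability is at least
$$2^{-n}+\beta\sum_{i=0}^{n-1}2^{-(i+1)}2^{-i}\ge\tfrac23\beta .$$

We check the HLP condition on this event, assuming that $U$ exists. Use (T3) and (T1) to make the parents of each later observed node exactly $U$ and the nodes before it. Use (T4), in order, to join those later observed nodes into a complete DAG. Then remove all unobserved nodes.

In the resulting graph, each later node is a child of everything before it, so it takes part in no $d$-separation. The $d$-separations are therefore those of the core of $U$. By the proof of Lemma 14, they are also those of the original GDAG. ∎

## 6 Conclusions

Replacing a global common cause by smaller ones has a quadratic price in direct links, and the HLP condition pays that price to within a factor of two. For parentless sources, quantum theory does not change the order of the price. No GPT lowers the bound either, once there are sufficiently many nodes. Even so, uninteresting structures make up a positive fraction of all GDAGs, because the constraints of a typical large GDAG all come from a few nodes at its beginning.

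Several questions remain open.

* We have not determined the constants: $\frac14$ against $\frac12$ in Theorem 3, $0.186$ against $\frac12$ in Theorem 12, and the value of $\theta$.
* Our theory-independent bound needs very many witnesses. We do not know whether some GPT can produce every distribution on a typical DAG using sources of sublinear size.
* Section 4 does not cover unobserved nodes that process other systems.
* An explicit replacement for the random codes might lead to inequalities that could be tested.

## A Proof of Lemma 6

Implied constants depend only on $m$ and $\varepsilon$. We may assume that every value of each $\lambda_j$ has positive probability.

*Choosing the lengths.* Let $\Gamma'$ consist of the $x\in\Gamma$ with $\varepsilon/(2N)\le R(x)\le4/(\varepsilon N)$. Outcomes below this range contribute at most $\varepsilon/2$ to the sum in the hypothesis. There are at most $\varepsilon N/4$ outcomes above it, and they contribute at most $\varepsilon/4$. Hence $R(\Gamma')\ge\varepsilon/4$.

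Define
$$p_j(x;\lambda)=\Pr(f=x\mid\lambda_1,\dots,\lambda_j),\qquad r_j(\lambda)=\frac{p_j(f(\lambda);\lambda)}{p_{j-1}(f(\lambda);\lambda)} .$$
Then $\prod_jr_j=1/R(f(\lambda))$. Given $\lambda_1,\dots,\lambda_j$, the mean of $1/r_j$ is at most $\sum_xp_{j-1}(x;\lambda)=1$.

Put $M=8m/\varepsilon$. By Markov's inequality, with probability at least $\varepsilon/8$ we have both $f(\lambda)\in\Gamma'$ and $r_j\ge1/M$ for all $j$.

On this event, let $s_j$ be the least member of $\{1,2,4,\dots\}$ that is at least $r_j$. Then
$$r_j\le s_j\le Mr_j,\qquad \frac{\varepsilon N}4\le\prod_js_j\le\frac{2M^mN}{\varepsilon}.$$
Each $s_j$ has $O(\log N)$ possible values. So there is a sub-event $E$, of probability $\Omega(\log^{-m}N)$, on which the vector $(s_j)$ is constant. Fix that vector.

*Choosing the lists.* Let $\Omega_j$ consist of $s_j$ independent samples of $\lambda_j$, independently for each $j$. An index $\omega\in\prod_j[s_j]$ selects a tuple $\lambda^\omega$. Call $\omega$ *good* if $\lambda^\omega\in E$.

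Let $T$ count the good indices, so that $\mathbb ET=\Omega(N/\log^mN)$. Let $Y$ count the ordered pairs of good indices, equal or not, that give the same output.

Fix $\omega$, and condition on a value of $\lambda^\omega$ in $E$, with output $x$. Let $\omega'$ differ from $\omega$ exactly in the coordinates $J$. If $\omega'$ is good with output $x$, then
$$p_j(x;\lambda^{\omega'})\ge\frac{s_j}M\,p_{j-1}(x;\lambda^{\omega'})>0\qquad\text{for all }j\in J.$$

The coordinates in $J$ are fresh samples, which we reveal in increasing order. Averaging $p_j$ over coordinate $j$ gives $p_{j-1}$. So the $j$th condition has conditional probability at most $M/s_j$, by Markov's inequality. There are at most $\prod_{j\in J}s_j$ such indices $\omega'$. Summing over $J$ and $\omega$ gives
$$\mathbb EY\le(1+M)^m\,\mathbb ET .$$

Let $V$ be the number of distinct outputs of good indices. These all lie in $\Gamma$. The Cauchy–Schwarz inequality gives $T^2\le VY$, and a second application gives $(\mathbb ET)^2\le\mathbb EV\,\mathbb EY$. Hence
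$$\mathbb EV\ge\frac{\mathbb ET}{(1+M)^m}=\Omega(N/\log^mN),$$
and some choice of lists is as required. ∎

## B Proof of Lemma 11

Let $d_n$ be the number of labelled DAGs on $n$ nodes. For an ordered DAG $D$, put
$$\sigma_i=|\{v\ge i:\ell(v)<i\}|,\qquad W(D)=\prod_{i=1}^n\sigma_i^{-1}.$$
Here $\sigma_i$ is the number of parentless nodes available at the $i$th deletion. Each of the $n!$ labellings of $D$ is deleted in the given order with probability $W(D)$. Therefore
$$\mathbb P_n(D)=n!\,W(D)/d_n .$$

*Part 1.* Adding an edge cannot decrease $W$. Harris's inequality [19] states that increasing functions of independent bits are non-negatively correlated. Apply it under $\mathbb P_n^0$ to $W$ and the indicator of the event, with the types and any conditioned edges held fixed. Then average over the remaining types, which are independent of the edges under both laws.

*Part 2.* The weight $W$ depends only on $\ell$.

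*Part 3.* Split $W(D)$ into its first $L$ factors and the weight of the DAG induced on the last $n-L$ nodes. Among those nodes, only the ones that are parentless in that induced DAG affect $\sigma_1,\dots,\sigma_L$. The required probability is therefore
$$2^{-L}\,\frac{n!\,d_{n-L}\,2^{L(n-L)}}{(n-L)!\,d_n}\;\mathbb E\,g_H(\Sigma_{n-L}).$$
Here $\Sigma_n$ is the number of parentless nodes in a uniform DAG on $n$ nodes. The number $g_H(j)\in(0,1]$ is the mean of $\prod_{i\le L}\sigma_i^{-1}$ when $j$ extra nodes choose independent uniform parent sets in $H$. It does not depend on $n$.

We use the enumeration $d_n\sim A\,n!\,2^{\binom n2}\rho^{-n}$, where $A$ and $\rho$ are positive constants [20]. It shows that the displayed fraction tends to $\rho^L2^{-\binom L2}$.

The same fraction is the $L$th factorial moment of $\Sigma_n$. These limits are bounded, so the method of moments shows that $\Sigma_n$ converges in distribution, as was found by Liskovets [21]. Hence $\mathbb E\,g_H(\Sigma_{n-L})$ has a positive limit.

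*Part 4.* Counting up to isomorphism amounts to weighting each labelled graph by its number of automorphisms. A GDAG has no more automorphisms than its underlying DAG. So it suffices to show that $\mathbb E|\mathrm{Aut}(D)|\to1$ for a uniform DAG. This kind of rigidity goes back to [22], and we include a proof.

Divide the nodes into layers according to the length of the longest directed path ending at them. Automorphisms preserve the layers, and no edge lies within a layer.

At most $n!\,2^n\,2^{\binom n2-\binom{\lceil n/4\rceil}2}$ DAGs have a layer larger than $n/4$, whereas $d_n\ge2^{\binom n2}$. Each has at most $n!$ automorphisms, so together they contribute $o(1)$ to the mean.

Now condition on a layering with all layers of size at most $n/4$. The edges between layers that are at least two apart are independent fair coins. A layer-preserving permutation that moves $j$ nodes moves at least $jn/8$ of these potential edges, in orbits of size at least two. It is therefore an automorphism with probability at most $2^{-jn/16}$. There are at most $n^j$ such permutations, and $\sum_{j\ge2}n^j2^{-jn/16}\to0$. ∎
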